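\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cQ}{\mathcal Q}

\title{A Short Proof of Sharpness for the Judge Leniency Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the theorem of Coulibaly, Hsu, Mourifi\'e, and Wan that a family of monotonicity restrictions in the propensity score exhausts the testable content of the judge leniency design. With finitely many propensity scores, a telescoping sum reproduces the data. Because the selection unobservable is uniform, the latent distributions that fit any one propensity score form a closed subset of a compact space, so the finite case implies the general one. The argument takes no derivatives and makes no use of the shape of the support. It thereby also removes the smoothness condition under which the theorem was first proved.
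\end{abstract}

\section{Introduction}

We offer a short proof of the sharp characterization of the judge leniency design due to \citet[CHMW hereafter]{CHMW}.\footnote{All references to CHMW are to the version dated August 4, 2025.} In this design, the judge assigned to a case is an instrument for a binary treatment such as detention. Its causal interpretation rests on random assignment, exclusion, and monotonicity. These assumptions restrict the data: as a judge's propensity to treat rises, the share of defendants who are treated and have an outcome in a given interval cannot fall, and the corresponding untreated share cannot rise. The restrictions go back to \citet{BP1997} and \citet{IR1997} for a binary instrument and to \citet[Appendix A]{HV2005} for a general one. CHMW's main theorem says that they are \emph{sharp}: whenever the distribution of the outcome, the treatment, and the propensity score obeys them, some valid design generates that distribution.

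For a discrete instrument, sharpness is well understood. \citet{Kitagawa2015} proves it for two instrument values, and \citet{Hounyo2026} gives a direct argument for finitely many judges. \citet{KP2026} treat finitely many judges within a general theory of support restrictions. The difficulty in CHMW's theorem is that the propensity score may be continuous, discrete, or mixed. CHMW address it by splitting the unit interval according to the support of the propensity score and defining the latent distribution piece by piece, through derivatives, limits of derivatives, and difference quotients. Their proof adds a differentiability condition for this purpose.

In this paper, we observe that none of these pieces needs to be constructed. Each value of the propensity score imposes one constraint on the joint distribution of the potential outcomes and the selection unobservable. Any finitely many of the constraints can be met by the familiar complier decomposition. Each constraint is closed under weak convergence, since a uniform variable puts no mass on a threshold. By compactness, all of them can be met at once. This is the entire argument, and it treats every support in the same way.

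Neither ingredient is ours. The finite construction is the one in the literature just cited, and weak compactness is a standard tool for producing measures with prescribed marginals \citep[see, e.g.,][]{Strassen1965}. Our contribution is to show that the two suffice for the full theorem, with no regularity condition. We are not aware of an earlier proof along these lines.

Section~\ref{sec:model} sets out the model, states the theorem, and compares our argument with earlier ones. Section~\ref{sec:conclusion} concludes. Complete proofs appear in the appendix.

\section{Model and Sharp Testable Implications}\label{sec:model}

Let $Z\in\mathcal Z\subseteq\mathbb R^{d_z}$ be the type of the assigned judge, a non-constant random vector. A judge of type $z$ would assign the treatment $D_z\in\{0,1\}$. Under that judge, treatment $d$ would lead to the outcome $Y_d(z)$, which lies in a Borel set $\cY\subseteq\mathbb R$. The researcher sees $Z$, $D=D_Z$, and $Y=Y_D(Z)$. The propensity score is $P=P(Z)$, where $P(z)=\PP(D=1\mid Z=z)$, and $\cP$ is its support. The design is described by the following conditions.

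\begin{assumption}[Random assignment]\label{ass:ra}
The family $\{Y_0(z),Y_1(z),D_z: z\in\mathcal Z\}$ is independent of $Z$.
\end{assumption}

\begin{assumption}[Exclusion]\label{ass:ex}
The potential outcomes $Y_d(z)=Y_d$, $d=0,1$, do not vary with $z$.
\end{assumption}

\begin{assumption}[Monotonicity]\label{ass:mon}
Any two types can be labeled $z$ and $z'$ in such a way that $D_z\le D_{z'}$ for every defendant.
\end{assumption}

\begin{assumption}[Threshold crossing]\label{ass:tc}
There are a non-trivial measurable function $\nu$ and an absolutely continuous random variable $U$ with $D_z=1\{\nu(z)\ge U\}$ for all $z$.
\end{assumption}

Given the first two assumptions, the last two are equivalent descriptions of the same model \citep{Vytlacil2002}. Like CHMW, we start from its usual normal form, in which $V=F_U(U)$ is uniform on $[0,1]$, the vector $(V,Y_1,Y_0)$ is independent of $Z$, and
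\begin{equation}\label{eq:model}
(Y,D)=O_P(V,Y_1,Y_0),\qquad
O_p(v,y_1,y_0)\equiv
\begin{cases}
(y_1,1)&\text{if } v\le p,\\
(y_0,0)&\text{if } v>p.
\end{cases}
\end{equation}
The map $O_p$ records what is observed about a defendant who faces a judge with propensity $p$.

Let $\pi_p$ denote a regular conditional distribution of $(Y,D)$ given $P=p$. It is determined only for almost every $p$, so statements about all $p$ refer to a version of it. The testable implications require that, for all $p<p'$ in $\cP$ and all real $y<y'$,
\begin{equation}\label{eq:ineq}
\begin{aligned}
\PP(y<Y\le y',\,D=1\mid P=p)&\le \PP(y<Y\le y',\,D=1\mid P=p'),\\
\PP(y<Y\le y',\,D=0\mid P=p)&\ge \PP(y<Y\le y',\,D=0\mid P=p').
\end{aligned}
\end{equation}
The intuition is that raising the propensity from $p$ to $p'$ moves the compliers, those with $p<V\le p'$, into treatment and moves nobody else. The gap in each line of \eqref{eq:ineq} is thus the mass of compliers with a potential outcome in $(y,y']$. Sharpness asks whether nonnegative gaps can always be assembled into one population of defendants.

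\begin{theorem}[Sharp characterization; CHMW, Theorem 1]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] Under Assumptions \ref{ass:ra}, \ref{ass:ex}, and \ref{ass:tc} (equivalently, \ref{ass:ra}--\ref{ass:mon}), a version of $\pi_p$ satisfies \eqref{eq:ineq}.
\item[(ii)] Conversely, let a version of $\pi_p$ satisfy \eqref{eq:ineq}. Then one can define $(\tilde V,\tilde Y_1,\tilde Y_0)\in[0,1]\times\cY^2$ jointly with $Z$ so that the design $(\tilde Y,\tilde D)=O_P(\tilde V,\tilde Y_1,\tilde Y_0)$ obeys Assumptions \ref{ass:ra}--\ref{ass:tc}, and $(\tilde Y,\tilde D,P)$ is distributed as $(Y,D,P)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proof}. It places no condition on $\cP$ or on the smoothness of $p\mapsto\pi_p$, and the outcome may be discrete, continuous, mixed, or unbounded.

\begin{remark}[Endpoints of the intervals]\label{rem:end}
CHMW write the restrictions with $y,y'\in\cY$, and allow $y=-\infty$ in their Section 2.1.1. Endpoints in $\cY\cup\{-\infty\}$ give exactly \eqref{eq:ineq}, and the endpoint $-\infty$ is redundant unless $Y$ has an atom at $\inf\cY$. Appendix~\ref{app:end} verifies both claims. When there is such an atom, $-\infty$ must be allowed for the theorem to be true, as the next example shows.
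\end{remark}

\begin{example}\label{ex:binary}
Let $\cY=\{0,1\}$, let $P$ equal $1/3$ or $2/3$ with equal probability, and let $Y=D\cdot1\{P=2/3\}$. The only nonempty interval with endpoints in $\cY$ is $(0,1]$. Both inequalities hold for it, because $\PP(Y=1,D=1\mid P=p)$ rises from $0$ to $2/3$ and $\PP(Y=1,D=0\mid P=p)$ is zero. However, $\PP(Y=0,D=1\mid P=p)$ falls from $1/3$ to $0$. By Theorem~\ref{thm:main}(i), no valid design generates these data.
\end{example}

\subsection{Connection to existing proofs}

\subsubsection{Kitagawa (2015), Hounyo (2026), and Kaido and Ponomarev (2026)}

\citet{Kitagawa2015} builds a population of always-takers, compliers, and never-takers from the observed sub-distributions and their differences. With finitely many judges, one orders the judges by propensity and uses a group of compliers for each consecutive pair \citep[Appendix A.2]{Hounyo2026}. Step~1 of our proof is this construction. \citet{KP2026} obtain sharp inequalities for a much wider class of models from a graph of compatible responses, again with a finite set of instrument values.

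The finite construction has no direct analog when propensity scores have no neighbors. Moreover, the distribution it delivers changes when another judge is added. Our argument is unaffected by this, because it requires no compatibility between the solutions for different finite sets. It only requires that each finite set have a solution.

\subsubsection{CHMW's proof}

CHMW (Appendix B.1) sort the points of $(0,1]$ into three classes: interior points of $\cP$, other limit points, and points in gaps of $\cP$. They define the conditional distribution of each potential outcome given $\tilde V=v$ by a separate formula on each class and check that these formulas give distribution functions. They then recover the data by integrating over a decomposition of $(0,p]$, with two cases for the position of $p$. Our proof replaces these steps by one telescoping sum and one application of the continuous mapping theorem. It also reaches designs that their argument leaves out.

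\begin{example}\label{ex:rough}
Let $V$ be uniform and independent of $P$, and let $Y_1=Y_0=1\{V\le1/2\}$. This design is valid, and $\PP(Y=1,D=1\mid P=p)=\min\{p,1/2\}$. If $P$ is uniform, the kink violates the continuous differentiability assumed in CHMW's proof. If instead $\cP$ is a nowhere dense closed set of positive Lebesgue measure, then its interior is empty, and its gaps miss a subset of $(0,\max\cP]$ of positive length. The decomposition into interior intervals and gaps is then unavailable. Theorem~\ref{thm:main} covers both cases.
\end{example}

Another possible route is through copulas, which \citet{MW2025} use to study this class of models. One would extend the identified subcopulas of $(Y_1,V)$ and $(Y_0,V)$ to copulas, as in Sklar's theorem, and then glue the two distributions by conditioning on $V$. Our proof needs neither the extension theorem nor the gluing lemma. The price is that, for infinite $\cP$, it gives no formula for the latent distribution. The theorem asks only for existence.

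\section{Conclusion}\label{sec:conclusion}

We have shown that sharpness of the testable implications of the judge leniency design follows from the case of finitely many judges by compactness. Beyond the finite construction, the proof uses one feature of the model: the selection unobservable has a fixed distribution without atoms. As a result, CHMW's characterization holds for every support of the propensity score and without smoothness conditions.

\appendix
\bigskip
\begin{center}{\Large APPENDIX}\end{center}

\section{Proof of Main Results}

We use two textbook facts about weak convergence, denoted by $\Rightarrow$.
\begin{enumerate}
\item[(a)] The Borel probability measures on a compact metric space form a compact metrizable space under weak convergence \citep[Chapter II, Theorem 6.4]{Parthasarathy1967}.
\item[(b)] If $Q_n\Rightarrow Q$, and $h$ is a measurable map between metric spaces that is continuous $Q$-almost everywhere, then $Q_n\circ h^{-1}\Rightarrow Q\circ h^{-1}$ \citep[Theorem 2.7]{Billingsley1999}.
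\end{enumerate}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:proof}

\noindent\textbf{Part (i).} In \eqref{eq:model}, $(V,Y_1,Y_0)$ is independent of $P$, so the law of $O_p(V,Y_1,Y_0)$ is a version of $\pi_p$. For this version, the probabilities on the left of \eqref{eq:ineq} are $\PP(y<Y_1\le y',V\le p)$ and $\PP(y<Y_0\le y',V>p)$. The first is non-decreasing in $p$ and the second is non-increasing.

\medskip
\noindent\textbf{Part (ii).} Since $Y\in\cY$ and $\mathbb E[D\mid P]=P$, we may remove a set of probability zero from $\cP$ and assume that $\pi_p(\cY\times\{1\})=p$ and $\pi_p(\cY\times\{0\})=1-p$ for every $p\in\cP$. Fix a point $y^*\in\cY$. Let $\cQ$ be the set of Borel probability measures on the compact metrizable space $[0,1]\times[-\infty,\infty]^2$ whose first marginal is uniform, and put
\[
\cQ_p=\{Q\in\cQ:\ Q\circ O_p^{-1}=\pi_p\},\qquad p\in\cP.
\]
We show that these sets have a common element.

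\medskip
\noindent\emph{Step 1: any finitely many of them do.} Take $p_1<\dots<p_k$ in $\cP$. Write $\mu_j(A)=\pi_{p_j}(A\times\{1\})$ and $\lambda_j(A)=\pi_{p_j}(A\times\{0\})$, and set $p_0=0$, $p_{k+1}=1$, and $\mu_0=\lambda_{k+1}=0$. For $1\le j\le k$, the differences $\mu_j-\mu_{j-1}$ and $\lambda_j-\lambda_{j+1}$ have non-decreasing distribution functions by \eqref{eq:ineq}, so they are nonnegative measures. Their total masses are $p_j-p_{j-1}$ and $p_{j+1}-p_j$.

Draw $V$ uniformly on $[0,1]$. Given $V$, draw $Y_1$ and $Y_0$ independently according to
\[
Y_1\sim\frac{\mu_j-\mu_{j-1}}{p_j-p_{j-1}}\ \text{ if } V\in(p_{j-1},p_j],
\qquad
Y_0\sim\frac{\lambda_j-\lambda_{j+1}}{p_{j+1}-p_j}\ \text{ if } V\in(p_j,p_{j+1}],
\]
for $1\le j\le k$, and use the value $y^*$ wherever no rule is given. (An empty interval corresponds to a zero measure and is skipped.) For $1\le i\le k$ and every Borel set $A$,
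\begin{align*}
\PP(Y_1\in A,\ V\le p_i)&=\sum_{j=1}^{i}(\mu_j-\mu_{j-1})(A)=\mu_i(A),\\
\PP(Y_0\in A,\ V>p_i)&=\sum_{j=i}^{k}(\lambda_j-\lambda_{j+1})(A)=\lambda_i(A).
\end{align*}
Hence the law of $(V,Y_1,Y_0)$ belongs to $\cQ_{p_1}\cap\dots\cap\cQ_{p_k}$.

\medskip
\noindent\emph{Step 2: all of them do.} Suppose $Q_n\in\cQ_p$ and $Q_n\Rightarrow Q$. The first marginal of $Q$ is uniform, so $Q\{v=p\}=0$. Away from $\{v=p\}$ the map $O_p$ is continuous, so (b) gives $Q\circ O_p^{-1}=\pi_p$. Thus each $\cQ_p$ is a closed subset of a space that is compact by (a). By Step~1 these sets have the finite intersection property. Therefore some $Q$ lies in $\cQ_p$ for every $p\in\cP$.

\medskip
Now draw $(\tilde V,\tilde Y_1,\tilde Y_0)$ from $Q$, independently of $Z$, and replace any $\tilde Y_d\notin\cY$ by $y^*$. For each $p\in\cP$, the replacement leaves $O_p(\tilde V,\tilde Y_1,\tilde Y_0)$ unchanged almost surely, because $\pi_p$ is concentrated on $\cY\times\{0,1\}$. The potential outcomes $\tilde Y_d(z)=\tilde Y_d$ and treatments $\tilde D_z=1\{P(z)\ge\tilde V\}$ satisfy Assumptions \ref{ass:ra}--\ref{ass:tc}, with $\nu=P(\cdot)$ and $U=\tilde V$.\footnote{If $P(\cdot)$ is a constant $p$, a non-constant index is obtained by taking $U=\tilde V+1\{\tilde V>p\}$ and $\nu=p+h$, for any non-constant measurable $h:\mathcal Z\to[0,1]$. The treatments $\tilde D_z$ are the same.} By independence, the conditional law of $(\tilde Y,\tilde D)$ given $P=p$ is $Q\circ O_p^{-1}=\pi_p$. So $(\tilde Y,\tilde D,P)$ and $(Y,D,P)$ have the same distribution. \qed

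\subsection{Details for Remark \ref{rem:end}}\label{app:end}

As above, we may take each $\pi_p$ to be concentrated on $\cY\times\{0,1\}$. Fix $p<p'$ and one line of \eqref{eq:ineq}. Let $\Delta(t)$ be the larger side minus the smaller side when the interval is $(-\infty,t]$, and let $\Delta(-\infty)=0$. The inequality for the interval $(y,y']$ then reads $\Delta(y)\le\Delta(y')$.

If $\Delta$ is non-decreasing on $\mathbb R$, letting $y\to-\infty$ shows that it is non-decreasing on $\cY^-=\cY\cup\{-\infty\}$. Conversely, suppose that it is non-decreasing on $\cY^-$. For real $y$, choose a non-decreasing sequence $t_n$ that is cofinal in $\{t\in\cY^-:t\le y\}$. The sets $\cY\cap(-\infty,t_n]$ increase to $\cY\cap(-\infty,y]$, so
\[
\Delta(y)=\lim_n\Delta(t_n)=\sup\{\Delta(t):t\in\cY^-,\ t\le y\},
\]
which is non-decreasing in $y$.

Finally, suppose that $\Delta$ is only known to be non-decreasing on $\cY$, and that $\PP(Y=\inf\cY)=0$. After a further set of probability zero is removed from $\cP$, no $\pi_p$ puts mass on $\{Y=\inf\cY\}$. Given $y'\in\cY$, choose a non-increasing sequence $t_n\in\cY$ with $t_1=y'$ and $t_n\to\inf\cY$. Then $\Delta(y')\ge\Delta(t_n)\to0=\Delta(-\infty)$, so $\Delta$ is non-decreasing on $\cY^-$. \qed

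\begin{thebibliography}{99}

\bibitem[Balke and Pearl(1997)]{BP1997}
Balke, A., and J. Pearl (1997): ``Bounds on Treatment Effects from Studies with Imperfect Compliance,'' \emph{Journal of the American Statistical Association}, 92, 1171--1176.

\bibitem[Billingsley(1999)]{Billingsley1999}
Billingsley, P. (1999): \emph{Convergence of Probability Measures}, 2nd ed., Wiley.

\bibitem[Coulibaly, Hsu, Mourifi\'e, and Wan(2024)]{CHMW}
Coulibaly, M., Y.-C. Hsu, I. Mourifi\'e, and Y. Wan (2024): ``A Sharp Test for the Judge Leniency Design,'' arXiv:2405.06156, version dated August 4, 2025.

\bibitem[Heckman and Vytlacil(2005)]{HV2005}
Heckman, J. J., and E. Vytlacil (2005): ``Structural Equations, Treatment Effects, and Econometric Policy Evaluation,'' \emph{Econometrica}, 73, 669--738.

\bibitem[Hounyo(2026)]{Hounyo2026}
Hounyo, U. (2026): ``Testing the Judge Leniency Design: When Judges Are Hard to Rank,'' arXiv:2612.43978.

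\bibitem[Imbens and Rubin(1997)]{IR1997}
Imbens, G. W., and D. B. Rubin (1997): ``Estimating Outcome Distributions for Compliers in Instrumental Variables Models,'' \emph{Review of Economic Studies}, 64, 555--574.

\bibitem[Kaido and Ponomarev(2026)]{KP2026}
Kaido, H., and K. Ponomarev (2026): ``Testing Exclusion and Shape Restrictions in Potential Outcomes Models,'' arXiv:2512.20851, version dated November 11, 2026.

\bibitem[Kitagawa(2015)]{Kitagawa2015}
Kitagawa, T. (2015): ``A Test for Instrument Validity,'' \emph{Econometrica}, 83, 2043--2063.

\bibitem[Mourifi\'e and Wan(2025)]{MW2025}
Mourifi\'e, I., and Y. Wan (2025): ``Layered Policy Analysis in Program Evaluation Using the Marginal Treatment Effect,'' \emph{Journal of Econometrics}, 251, 106060.

\bibitem[Parthasarathy(1967)]{Parthasarathy1967}
Parthasarathy, K. R. (1967): \emph{Probability Measures on Metric Spaces}, Academic Press.

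\bibitem[Strassen(1965)]{Strassen1965}
Strassen, V. (1965): ``The Existence of Probability Measures with Given Marginals,'' \emph{Annals of Mathematical Statistics}, 36, 423--439.

\bibitem[Vytlacil(2002)]{Vytlacil2002}
Vytlacil, E. (2002): ``Independence, Monotonicity, and Latent Index Models: An Equivalence Result,'' \emph{Econometrica}, 70, 331--341.

\end{thebibliography}
\end{document}
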